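# A Short Analysis of Posterior Tracking for Classification Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the classification bandit problem, an agent must decide whether at least $L$ of $K$ arms have means above a threshold. Tabata, Komiyama, Nakamura and Komatsuzaki (2023) showed that P-Tracking, which is driven by posterior samples and has no forced exploration, attains the optimal expected sample complexity as the error probability vanishes. We give a short, self-contained proof for the same algorithm. One pathwise inequality yields both a sharp almost sure bound and an integrable bound on the stopping time, and Fatou's lemma combines them. The proof needs neither an anti-concentration estimate nor convergence of the sampling proportions. It also removes the assumption that the optimal allocation is unique.

## 1 INTRODUCTION

We study the classification bandit problem (Tabata et al., 2021) with fixed confidence. An agent draws from $K$ Bernoulli arms, one at a time, until it can say with error probability at most $\delta$ whether $L$ or more of the means reach a threshold $\xi$. It does not have to name those arms. For example, a diagnosis may depend on how many cells in a specimen are malignant but not on which ones.

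General tracking algorithms (Garivier and Kaufmann, 2016; Degenne and Koolen, 2019) solve this problem by following the allocation that is optimal for the empirical means, and they force every arm to be explored. Tabata et al. (2023) proposed P-Tracking, which follows the allocation that is optimal for a posterior sample and forces nothing. Their main result is that it is $\delta$-correct and that its stopping time satisfies
$$\mathbb E[\tau]\le Q^*(\boldsymbol\mu)\log(1/\delta)+o(\log(1/\delta)),$$
where $Q^*(\boldsymbol\mu)$ is the best possible constant.

Their proof, the only one we know, divides $\tau$ into five terms and bounds them with thirteen further lemmas. It uses an anti-concentration estimate based on Stirling's formula, stability of a unique optimal allocation, comparisons with subsequences of rounds, and a separate tail analysis over $2^K$ possible supports.

Posterior sampling has also been analyzed in neighboring problems. Kaufmann et al. (2018) prove an almost sure bound for Murphy Sampling, which covers $L\in\{1,K\}$. Almost sure convergence alone does not control expectations (Qin and Russo, 2024). Analyses of best arm identification therefore show that the algorithm settles after a random time with finite mean (Qin et al., 2017; Shang et al., 2020; Lee et al., 2023). Nameki et al. (2026) use a ratio-based tracking rule like that of P-Tracking in tree search, but with forced exploration.

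Our contributions are the following.

- We prove the theorem from three short lemmas (Lemmas 1, 3 and 4) and one pathwise inequality (Lemma 7). The inequality says that, in any round in which a frequently drawn arm is drawn again, the posterior sample guarantees a rate at which evidence accumulates from then on.
- We avoid estimating how long exploration takes. The first such round gives an integrable bound on $\tau/\log(1/\delta)$. The first such round with a sample near the truth gives the sharp constant, and the wait for it needs only an almost sure bound.
- We allow several optimal allocations and a wider class of stopping thresholds. The former is not automatic for rules that track the current allocation directly (Degenne and Koolen, 2019, Remark 8).

Several ingredients are borrowed. From Tabata et al. (2023) we keep the correctness argument, the idea that samples near the truth supply the exploration, and the pairing of a sharp bound with a crude one. Lemma 3 follows the concentration arguments of Garivier and Kaufmann (2016) and Qin et al. (2017), with the beta–binomial relation used by Agrawal and Goyal (2012). Qualitative lower bounds on posterior mass, as in Lemma 4, appear in Russo (2016). We prove each of these in the form we need.

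## 2 CLASSIFICATION BANDITS

### 2.1 Problem Setting

Arm $i\in[K]=\{1,\dots,K\}$ has an unknown mean $\mu_i\in(0,1)$. Its $n$-th draw reveals $X_{i,n}\sim\mathrm{Bernoulli}(\mu_i)$, and all these variables are independent. The agent knows $\xi\in(0,1)$ and $L\in[K]$.

**Definition 1.** An arm is *good* if its mean is at least $\xi$, and *bad* otherwise. A vector of means is *positive* if it has at least $L$ good arms, and *negative* otherwise. An algorithm is *$\delta$-correct* if, with probability at least $1-\delta$, it stops and reports the class of $\boldsymbol\mu$.

Let $i_t$ be the arm drawn in round $t$. Let $N_i(t)$ and $\hat\mu_i(t)$ be the number of draws and the empirical mean of arm $i$ before round $t$. A product with the factor $N_i(t)=0$ is read as zero.

We write $d(x,y)$ for the Bernoulli Kullback–Leibler divergence and abbreviate $d(x)=d(x,\xi)$. The function $d(\cdot)$ is continuous on $[0,1]$, vanishes only at $\xi$, and increases on $[\xi,1]$.

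## 3 OPTIMAL ALLOCATION

Throughout this section, vectors of means have no coordinate equal to $\xi$.

### 3.1 Lower Bound

Let $\Delta_K$ be the probability simplex, and let $\mathrm{Alt}(\boldsymbol\mu)$ be the set of vectors in the class opposite to $\boldsymbol\mu$. Algorithms that are $\delta$-correct on every instance satisfy
$$\liminf_{\delta\to0}\frac{\mathbb E[\tau]}{\log(1/\delta)}\ge\Big(\sup_{\boldsymbol w\in\Delta_K}\inf_{\boldsymbol\nu\in\mathrm{Alt}(\boldsymbol\mu)}\sum_i w_i\,d(\mu_i,\nu_i)\Big)^{-1}\tag{1}$$
(Garivier and Kaufmann, 2016; Degenne and Koolen, 2019). We use this only to interpret the upper bound.

### 3.2 Equivalent Optimization

We first recall the allocation of Tabata et al. (2023). For a positive $\boldsymbol\nu$ with $M$ good arms and sorted coordinates $\nu_{(1)}\ge\dots\ge\nu_{(K)}$, let
$$Q^*(\boldsymbol\nu)=\min_{L\le l\le M}\frac1{l-L+1}\sum_{i=1}^l\frac1{d(\nu_{(i)})}.\tag{2}$$
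The *solution set* $\mathcal I(\boldsymbol\nu)$ consists of the top $l$ arms for a minimizing $l$. The allocation is
$$S_i(\boldsymbol\nu)=\frac{\mathbf 1[i\in\mathcal I(\boldsymbol\nu)]}{(|\mathcal I(\boldsymbol\nu)|-L+1)\,d(\nu_i)}.\tag{3}$$

**Remark 1.** (Flipping) For a negative $\boldsymbol\nu$, these objects are defined by replacing $(\boldsymbol\nu,\xi,L)$ with $(\mathbf 1-\boldsymbol\nu,1-\xi,K-L+1)$. Then $\mathcal I(\boldsymbol\nu)$ consists of at least $K-L+1$ arms with $\nu_i<\xi$. Since $d(1-x,1-\xi)=d(x)$, the allocation is again proportional to $1/d(\nu_i)$ on $\mathcal I(\boldsymbol\nu)$.

For any set $A$ of at least $L$ arms, all with $\nu_i>\xi$, put
$$Q_A(\boldsymbol\nu)=\frac1{|A|-L+1}\sum_{i\in A}\frac1{d(\nu_i)}.\tag{4}$$

**Lemma 1.** (Minimization over sets) *Let $\boldsymbol\nu$ be positive. Then $Q^*(\boldsymbol\nu)=Q_{\mathcal I(\boldsymbol\nu)}(\boldsymbol\nu)=\min_AQ_A(\boldsymbol\nu)$, and $1/d(\nu_i)\le Q^*(\boldsymbol\nu)$ for every $i\in\mathcal I(\boldsymbol\nu)$.*

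The next fact, due to Tabata et al. (2023), shows that the constant $Q^*$ cannot be improved. We reprove it for completeness, but the main theorems do not depend on it.

**Proposition 2.** *The right-hand side of (1) is at least $Q^*(\boldsymbol\mu)$.*

## 4 P-TRACKING

Let $Z_i(t)=N_i(t)\,d(\hat\mu_i(t))\,\mathbf 1[\hat\mu_i(t)>\xi]$, and let $Z(t)$ be the sum of the $K-L+1$ smallest of these numbers. Likewise, let $Z^{\rm flip}(t)$ be the sum of the $L$ smallest of the numbers $N_i(t)\,d(\hat\mu_i(t))\,\mathbf 1[\hat\mu_i(t)<\xi]$. At most one of $Z(t)$ and $Z^{\rm flip}(t)$ is nonzero.

> **Algorithm 1** P-Tracking (Tabata et al., 2023), with threshold $\beta(t,\delta)>0$
>
> In each round $t=1,2,\dots$:
> 1. Independently for each arm, sample $\theta_i(t)\sim\mathrm{Beta}\big(1+N_i(t)\hat\mu_i(t),\,1+N_i(t)(1-\hat\mu_i(t))\big)$.
> 2. Draw $i_t\in\arg\max_i S_i(\boldsymbol\theta(t))/N_i(t)$.
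> 3. Return "positive" if $Z(t)\ge\beta(t,\delta)$, and "negative" if $Z^{\rm flip}(t)\ge\beta(t,\delta)$.

Almost surely no $\theta_i(t)$ equals $\xi$. We read $x/0=\infty$ for $x>0$. The value of $0/0$ and all ties, including those in (2), may be settled by any rule that does not depend on $\delta$.

Write $\mathcal I_t=\mathcal I(\boldsymbol\theta(t))$. By (3) and Remark 1, in every round with $N_{i_t}(t)\ge1$,
$$i_t\in\mathcal I_t\quad\text{and}\quad N_j(t)\,d(\theta_j(t))\ge N_{i_t}(t)\,d(\theta_{i_t}(t))\ \text{ for all }j\in\mathcal I_t.\tag{5}$$

Steps 1 and 2 do not involve $\delta$. We therefore let them run forever and define the stopping times $\tau=\tau_\delta$, for all $\delta$, on this one run.

We use two conditions on the threshold:
$$\mathbb P\Big[\exists t\ge1:\ \sum_iN_i(t)\,d(\hat\mu_i(t),\mu_i)\ge\beta(t,\delta)\Big]\le\delta,\tag{6}$$
$$\beta(t,\delta)\le b(\delta)+g(t),\quad\text{where } b\ge0,\quad \lim_{\delta\to0}\frac{b(\delta)}{\log(1/\delta)}=1,\quad g(t)=o(t).\tag{7}$$
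Condition (6) is equivalent to equation 6 of Tabata et al. (2023), and it forces $\beta>0$. Their equation 7 is the special case $b(\delta)=\log(1/\delta)$ and $g(t)=C_1+\log(C_2\log(t+1))$.

### 4.1 Assumptions on the True Parameters

**Assumption 1.** *The vector $\boldsymbol\mu$ is positive.*

**Assumption 2.** *No $\mu_i$ equals $\xi$.*

These are the first two assumptions of Tabata et al. (2023). The first loses no generality, because Algorithm 1 is symmetric under the flip of Remark 1. We do not make their third assumption, that the optimal allocation is unique. It fails, for example, when $L=1$ and the two best arms are tied.

### 4.2 Characterization of the Posterior Sample

Fix $\epsilon>0$ and let $J_i=[\mu_i-\epsilon,\mu_i+\epsilon]$. Call round $t$ *accurate* if $\theta_i(t)\in J_i$ for all $i$. The following two lemmas hold for any rule of arm selection.

**Lemma 3.** (Concentration) *For every $\kappa>0$ there is a random integer $T_0\ge1$ with $\mathbb E[T_0]<\infty$ such that, for all $T\ge T_0$, $t\le T$ and $i\in[K]$,*
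$$N_i(t)\ge\kappa\sqrt T\quad\Longrightarrow\quad\hat\mu_i(t),\,\theta_i(t)\in J_i.$$

**Lemma 4.** (Recurrence) *Almost surely, $\liminf_{n\to\infty}\frac1n\big|\{t\le n: t\text{ is accurate}\}\big|>0$.*

The limit in Lemma 4 is random, and we need no estimate of its size.

### 4.3 Main Theorems

The two theorems carry the same numbers as in Tabata et al. (2023). Both are stated under Assumptions 1 and 2.

**Theorem 5.** (Correctness) *If (6) and (7) hold, then Algorithm 1 is $\delta$-correct.*

*Proof of Theorem 5.* The algorithm stops almost surely by (10) below. Let $G$ be a set of $L$ good arms. If $i\in G$ and $\hat\mu_i(t)<\xi$, then $d(\hat\mu_i(t),\xi)\le d(\hat\mu_i(t),\mu_i)$. Hence
$$Z^{\rm flip}(t)\le\sum_{i\in G}N_i(t)\,d(\hat\mu_i(t),\mu_i).$$
By (6), the answer "negative" has probability at most $\delta$. □

**Theorem 6.** (Sample complexity) *If (7) holds, then $\mathbb E[\tau]<\infty$ for every $\delta$, and as $\delta\to0$,*
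$$\mathbb E[\tau]\le Q^*(\boldsymbol\mu)\log(1/\delta)+o(\log(1/\delta)).$$

The original statement prints the remainder as $o(1/\delta)$. We prove the stronger form above, which is the one stated in its supporting lemmas.

*Proof of Theorem 6.* Fix $\lambda>1$. By Assumption 2 and continuity, we can choose $\epsilon$ so small that, for every $i$,
$$J_i\subset(0,1)\setminus\{\xi\}\quad\text{and}\quad d(x)\le\lambda\,d(y)\ \text{ for all }x,y\in J_i.\tag{8}$$
Define the constants
$$D=\max_{x\in[0,1]}d(x),\qquad H=\sum_{i=1}^K\frac1{d(\mu_i)},\qquad\kappa=\frac{\min_id(\mu_i)}{\lambda D}\in(0,1),$$
and take $T_0$ from Lemma 3.

Given a horizon $T$, call round $t$ *heavy* if $N_{i_t}(t)\ge\sqrt T$. Only the first $\lceil\sqrt T\rceil$ draws of each arm fail this condition. So at most $m_T=K\lceil\sqrt T\rceil$ rounds are not heavy.

**Lemma 7.** (Growth of evidence) *Let $T\ge T_0$, and let $s<T$ be any heavy round. Then $\boldsymbol\theta(s)$ is positive, $Q^*(\boldsymbol\theta(s))\le\lambda H$, and*
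$$Z(T)\ge\frac{T-s-m_T}{\lambda^4\,Q^*(\boldsymbol\theta(s))}.\tag{9}$$

The lemma is proved in Section A.4. We apply it with two choices of $s$. In both cases we use that, by (7), $Z(T)-g(T)\ge b(\delta)$ implies $\tau\le T$.

*An integrable bound.* Put $c=1/(2\lambda^5H)$. Choose a deterministic integer from which on $2m_T+1\le T/2$ and $g(T)\le cT/2$. Let $T_1$ be the larger of this integer and $T_0$, so that $\mathbb E[T_1]<\infty$.

For $T\ge T_1$, take a heavy round $s\le m_T+1$. Lemma 7 gives $Z(T)\ge cT$, and so $Z(T)-g(T)\ge cT/2$. Therefore, for every $\delta$,
$$\tau\le\max\{T_1,\lceil2b(\delta)/c\rceil\}\le T_1+2b(\delta)/c.\tag{10}$$

*A sharp almost sure bound.* One of the first $m_T+1$ accurate rounds is heavy, and we take it as $s$. By Lemma 4, almost surely $s=O(\sqrt T)$ as $T\to\infty$, with a random implied constant. Since $s$ is accurate, Lemma 1 and (8) give
$$Q^*(\boldsymbol\theta(s))\le Q_{\mathcal I(\boldsymbol\mu)}(\boldsymbol\theta(s))\le\lambda Q^*(\boldsymbol\mu).$$
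By (9), almost surely $Z(T)\ge(T-o(T))/(\lambda^5Q^*(\boldsymbol\mu))$. Hence $Z(T)-g(T)\ge T/(\lambda^6Q^*(\boldsymbol\mu))$ for all large $T$. Choosing $T=\lceil\lambda^6Q^*(\boldsymbol\mu)\,b(\delta)\rceil$ shows that
$$\limsup_{\delta\to0}\frac{\tau}{b(\delta)}\le\lambda^6Q^*(\boldsymbol\mu)\quad\text{almost surely}.\tag{11}$$

*Taking expectations.* Once $b(\delta)\ge1$, inequality (10) bounds $\tau/b(\delta)$ by $T_1+2/c$, which is integrable and does not depend on $\delta$. The reverse Fatou lemma, applied along any sequence $\delta\to0$, turns (11) into
$$\limsup_{\delta\to0}\frac{\mathbb E[\tau]}{b(\delta)}\le\lambda^6Q^*(\boldsymbol\mu).$$
Finally, let $\lambda\downarrow1$ and use $b(\delta)\sim\log(1/\delta)$. □

## 5 CONCLUSION

We have reproved the optimality of P-Tracking without assuming a unique optimal allocation. The balance property (5), together with concentration, already makes the evidence grow linearly after an integrable time. Exploration by the posterior is needed only to obtain the best slope, and for that an almost sure statement suffices. Like the original theorem, ours states no rate for the remainder. A rate would require a quantitative version of Lemma 4.

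## References

Agrawal, S. and Goyal, N. (2012). Analysis of Thompson sampling for the multi-armed bandit problem. In *COLT 2012*.

Degenne, R. and Koolen, W. M. (2019). Pure exploration with multiple correct answers. In *NeurIPS 2019*. arXiv:1902.03475.

Garivier, A. and Kaufmann, E. (2016). Optimal best arm identification with fixed confidence. In *COLT 2016*, pages 998–1027.

Kaufmann, E., Koolen, W. M., and Garivier, A. (2018). Sequential test for the lowest mean: From Thompson to Murphy sampling. In *NeurIPS 2018*.

Lee, J., Honda, J., and Sugiyama, M. (2023). Thompson exploration with best challenger rule in best arm identification. In *ACML 2023*. Corrected version: arXiv:2310.00539.

Nameki, S., Nakamura, A., Komiyama, J., and Tabata, K. (2026). An efficient algorithm for thresholding Monte Carlo tree search. arXiv:2601.22600.

Qin, C., Klabjan, D., and Russo, D. (2017). Improving the expected improvement algorithm. In *NeurIPS 2017*.

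Qin, C. and Russo, D. (2024). Optimizing adaptive experiments: A unified approach to regret minimization and best-arm identification. arXiv:2402.10592.

Russo, D. (2016). Simple Bayesian algorithms for best arm identification. In *COLT 2016*. Full version: arXiv:1602.08448.

Shang, X., de Heide, R., Ménard, P., Kaufmann, E., and Valko, M. (2020). Fixed-confidence guarantees for Bayesian best-arm identification. In *AISTATS 2020*, pages 1823–1832.

Tabata, K., Komiyama, J., Nakamura, A., and Komatsuzaki, T. (2023). Posterior tracking algorithm for classification bandits. In *AISTATS 2023*, PMLR 206, pages 10994–11022.

Tabata, K., Nakamura, A., and Komatsuzaki, T. (2021). Classification bandits: Classification using expected rewards as imperfect discriminators. In *PAKDD 2021*, pages 57–69.

# Supplementary Material

## A LEMMAS

We use two textbook facts.

- **Hoeffding's inequality.** If $\bar X$ is the mean of $n$ independent $\mathrm{Bernoulli}(x)$ variables and $a>0$, then $\mathbb P[\bar X\ge x+a]$ and $\mathbb P[\bar X\le x-a]$ are each at most $e^{-2na^2}$.
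- **The strong law.** The averages of a uniformly bounded martingale difference sequence tend to zero almost surely.

We write $\hat\mu_{i,n}$ for the mean of $X_{i,1},\dots,X_{i,n}$.

### A.1 Proof of Lemma 1

Since $d$ increases on $[\xi,1]$, the top $l$ arms minimize (4) among sets of size $l$. This proves the first claim.

For the second claim, which is Proposition 12(1) of Tabata et al. (2023), let $A=\mathcal I(\boldsymbol\nu)$ and $i\in A$. Then
$$\sum_{j\in A}\frac1{d(\nu_j)}=(|A|-L+1)\,Q^*(\boldsymbol\nu),\qquad\sum_{j\in A\setminus\{i\}}\frac1{d(\nu_j)}\ge(|A|-L)\,Q^*(\boldsymbol\nu).$$
The inequality is trivial if $|A|=L$, and otherwise follows from the first claim. Subtracting gives $1/d(\nu_i)\le Q^*(\boldsymbol\nu)$. □

### A.2 Proof of Lemma 3

Let $n\ge1$ and $0\le k\le n$. Realize $\theta\sim\mathrm{Beta}(k+1,n-k+1)$ as the $(k+1)$-th smallest of $n+1$ independent uniform variables on $[0,1]$. If $\theta>x$, then at most $k$ of the first $n$ of them lie in $[0,x]$. Hoeffding's inequality with $x=k/n+a$, and the same argument for $1-\theta$, give
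$$\mathbb P\big[|\theta-k/n|>a\big]\le2e^{-2na^2}.\tag{12}$$

Let $\mathcal B_T$ be the event that the implication in the lemma fails at horizon $T$ for some $t\le T$ and some $i$. On $\mathcal B_T$, one of the following occurs:

- $|\hat\mu_{i,n}-\mu_i|>\epsilon/2$ for some $i$ and some $n$ with $\kappa\sqrt T\le n\le T$;
- $|\theta_i(t)-\hat\mu_i(t)|>\epsilon/2$ and $N_i(t)\ge\kappa\sqrt T$ for some $i$ and some $t\le T$.

Apply Hoeffding's inequality to the first kind of event. Apply (12), conditionally on the rounds before $t$, to the second. A union bound gives
$$\mathbb P[\mathcal B_T]\le4KT\exp\big(-\kappa\epsilon^2\sqrt T/2\big).$$
Thus $T_0=1+\sum_{T\ge1}T\,\mathbf 1[\mathcal B_T]$ has finite mean, and it exceeds every $T$ for which $\mathcal B_T$ occurs. □

### A.3 Proof of Lemma 4

For $n\ge0$, let $p_{i,n}$ be the mass of $J_i$ under the Beta posterior formed from $X_{i,1},\dots,X_{i,n}$. Each $p_{i,n}$ is positive. Almost surely $\hat\mu_{i,n}\to\mu_i$, and then $p_{i,n}\to1$ by (12). Hence
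$$p=\prod_{i=1}^K\inf_{n\ge0}p_{i,n}>0\quad\text{almost surely}.$$
Given the earlier rounds, round $t$ is accurate with probability $P_t=\prod_ip_{i,N_i(t)}\ge p$. The strong law for the martingale differences $\mathbf 1[t\text{ is accurate}]-P_t$ shows that the limit inferior in the lemma is at least $p$. □

### A.4 Proof of Lemma 7

**Step 1: in a heavy round, the whole solution set is well sampled.** Let $t<T$ be heavy. Since $\kappa<1$, Lemma 3 gives $\theta_{i_t}(t)\in J_{i_t}$. So $d(\theta_{i_t}(t))\ge\kappa D$ by (8). By (5), every $j\in\mathcal I_t$ satisfies
$$D\,N_j(t)\ge N_j(t)\,d(\theta_j(t))\ge N_{i_t}(t)\,d(\theta_{i_t}(t))\ge\kappa D\sqrt T.$$
Counts never decrease, so Lemma 3 yields
$$\theta_j(u),\,\hat\mu_j(u)\in J_j\qquad\text{for all }j\in\mathcal I_t\text{ and }t\le u\le T.\tag{13}$$
These values lie on the same side of $\xi$ as $\mu_j$. If $\boldsymbol\theta(t)$ were negative, $\mathcal I_t$ would therefore contain $K-L+1$ bad arms, contrary to Assumption 1. So $\boldsymbol\theta(t)$ is positive and all arms in $\mathcal I_t$ are good. Moreover, by (8),
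$$Q^*(\boldsymbol\theta(t))\le\sum_{j\in\mathcal I_t}\frac1{d(\theta_j(t))}\le\lambda H.$$
Taking $t=s$ proves the first two claims.

**Step 2: later solution sets are nearly as cheap as $\mathcal I_s$.** Put $q=\lambda^2Q^*(\boldsymbol\theta(s))$, and let $t\in[s,T)$ be heavy. By (13) for round $s$, both $\theta_j(s)$ and $\theta_j(t)$ lie in $J_j$ for $j\in\mathcal I_s$. Lemma 1 and (8) then give
$$Q^*(\boldsymbol\theta(t))\le Q_{\mathcal I_s}(\boldsymbol\theta(t))\le\lambda\,Q_{\mathcal I_s}(\boldsymbol\theta(s))=q/\lambda.$$
By Lemma 1 again, $q/\lambda$ bounds both $Q_{\mathcal I_t}(\boldsymbol\theta(t))$ and $1/d(\theta_j(t))$ for $j\in\mathcal I_t$. By (13) for round $t$, replacing $\theta_j(t)$ with $\mu_j$ on $\mathcal I_t$ costs at most a factor $\lambda$. Since $i_t\in\mathcal I_t$, we obtain
$$Q_{\mathcal I_t}(\boldsymbol\mu)\le q\qquad\text{and}\qquad\frac1{d(\mu_{i_t})}\le q.\tag{14}$$

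**Step 3: comparing draws with evidence.** Let $n_j$ be the number of heavy rounds in $[s,T)$ in which arm $j$ is drawn. Then
$$\sum_jn_j\ge T-s-m_T.$$
Choose $k$ maximizing $n_k\,d(\mu_k)$, and call the maximum $h$. It is positive because round $s$ is counted. Let $u$ be the last round counted by $n_k$, and set
$$A=\mathcal I_u,\qquad Y=(|A|-L+1)\,h+\sum_{j\notin A}n_j\,d(\mu_j).$$

We first bound the draws in terms of $Y$. For $j\in A$, use $n_j\le h/d(\mu_j)$ and the first part of (14). For $j\notin A$ with $n_j>0$, use the second part of (14). This gives
$$\sum_jn_j\le h\sum_{j\in A}\frac1{d(\mu_j)}+q\sum_{j\notin A}n_j\,d(\mu_j)\le qY.\tag{15}$$

We next bound $Y$ in terms of the evidence. The very first draw of arm $k$ is not heavy, so $N_k(u)\ge n_k$. For $j\in A$, we combine (13), (8) and (5) to get
$$\lambda^2Z_j(T)\ge\lambda\,N_j(u)\,d(\theta_j(u))\ge\lambda\,N_k(u)\,d(\theta_k(u))\ge h.$$
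An arm $j\notin A$ with $n_j>0$ belongs to the solution set of some heavy round. By Step 1 it is good and $\hat\mu_j(T)\in J_j$, so $\lambda^2Z_j(T)\ge n_j\,d(\mu_j)$. This inequality is trivial if $n_j=0$.

Thus $(\lambda^2Z_j(T))_j$ dominates, coordinate by coordinate, the vector equal to $h$ on $A$ and to $n_j\,d(\mu_j)\le h$ elsewhere. Since $|A|\ge L$, the $K-L+1$ smallest entries of the latter vector sum to $Y$. Hence $Y\le\lambda^2Z(T)$, and (15) gives
$$T-s-m_T\le qY\le\lambda^4\,Q^*(\boldsymbol\theta(s))\,Z(T).\qquad\square$$

### A.5 Proof of Proposition 2

By flipping, we may take $\boldsymbol\mu$ positive. Write $Q=Q^*(\boldsymbol\mu)$, and let $B$ be the set of good arms with $Q\,d(\mu_i)>1$. Put $y_i=1/(Q\,d(\mu_i))$ on $B$ and $y_i=1$ elsewhere. Then $\sum_{i\in B}y_i\ge|B|-L+1$, by Lemma 1 if $|B|\ge L$ and trivially otherwise. So $\boldsymbol y\in[0,1]^K$ and $\sum_iy_i\ge K-L+1$.

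Given $\boldsymbol w\in\Delta_K$, let $z_i=w_i\,d(\mu_i)\,\mathbf 1[\mu_i>\xi]$. The sum of the $K-L+1$ smallest $z_i$ is at most $\sum_iy_iz_i\le\sum_iw_i/Q=1/Q$. Move the good arms among these $K-L+1$ arms to just below $\xi$. This produces negative vectors $\boldsymbol\nu$ for which $\sum_iw_i\,d(\mu_i,\nu_i)$ approaches that sum. Hence the infimum in (1) is at most $1/Q$ for every $\boldsymbol w$. □
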